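# Confounding Robust Policy Learning Is as Easy as Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning with function approximation usually require that the data cover a good policy and that the function class be closed under Bellman updates. Their sample cost also grows with the horizon. This paper shows that, under unrestricted unobserved confounding, the policy with the best guaranteed return can be learned without these conditions. We prove an inequality that bounds the loss of a policy by the regret of a regression method, with constants independent of the horizon and the number of actions. It yields two model-free algorithms: one makes least-squares calls over any convex class, and the other makes a single pass over the data. If the optimal causal lower bound is linear in $d$ features, both learn an $\epsilon$-optimal robust policy from $\tilde O(d/\epsilon^2)$ episodes in polynomial time. This is optimal up to a logarithm, even for a single decision. No overlap or Markov property is assumed, and confounders may have arbitrary memory.

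## 1 Introduction

Offline data often come from a demonstrator who acted on information that was never recorded. The value of a new policy is then not identifiable, but it can be bounded [14, 17]. Zhang and Bareinboim [26] expressed such bounds through a *causal Bellman equation* and estimated them with eligibility traces. Their guarantees are asymptotic and concern a fixed policy in a tabular Markov decision process (MDP). Alvarez and Ferrando [2] prove sharpness of related bounds when the observational distribution is known.

The larger aim is to learn policies in environments too big for tables. Causal-DQN [12] trains a neural network on the causal Bellman equation and performs well empirically. To our knowledge, no efficient algorithm with a finite-sample guarantee has been published for this equation under function approximation.

Existing theory suggests that such a guarantee would need strong assumptions. Even without confounding, a realizable value function and good coverage do not suffice in general [8, 24]. Positive results rely on some combination of the following: (1) coverage and Bellman completeness [4, 6]; (2) a model of occupancy ratios [22], or realizability for every policy [27]; (3) restrictions on the memory and strength of confounders [4, 11]. Under coverage and completeness, learning from independent transitions still has a cost quadratic in the horizon, and quartic for fitted Q-iteration [25]. Horizon-free rates are known for tabular and certain linear MDPs [16], and for imitating a realizable expert [7].

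This paper assumes only that one function, the optimal causal lower bound, can be approximated. Our contributions are as follows. (1) We prove a horizon-free inequality relating policy loss to causal temporal differences (Thm. 1). (2) We reduce robust policy learning to least squares over any convex class (Thm. 2). (3) We give a one-pass reduction to online regression, which also covers nonconvex classes (Thm. 3). (4) For linear classes, we determine the minimax rate up to a logarithm and attain it in polynomial time (Cor. 1 and Thm. 4). All proofs are in Appendix A.

Several ingredients have earlier sources. Telescoping analyses of temporal differences appear in [15, 18]. The closest precedent for stable control is the optimal stopping analysis of [21]. We also borrow emphatic weighting [19], cross-entropy value fitting [3], randomization by estimated gaps [1, 9], and implicit updates [20]. A contraction in relative entropy is used for occupancy ratios in [23].

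### 1.1 Preliminaries

Capital letters denote random variables and small letters their values. The action set $\mathcal X$ is finite, and the state space is any standard Borel space. We write $\|\cdot\|$ for the Euclidean norm and $(y)_+=\max\{y,0\}$. A scalar added to a vector is added to every coordinate. The letter $C$ denotes a universal constant that may change between lines. We fix $\eta=1/50000$; constants are not optimized.

## 2 Challenges of Function Approximation

An episode consists of states, actions and rewards $(S_t,X_t,Y_t)$ for $t=1,\dots,T$. The history is $H_t=(S_{1:t},X_{1:t-1},Y_{1:t-1})$, and $H_{T+1}$ is the whole episode.

**Definition 1 (Confounded Decision Process).** A confounded decision process is a structural causal model in which each observed variable is a function of all earlier ones and of an arbitrary unobserved variable $U$. Under every intervention on the actions, rewards are nonnegative and $R=\sum_tY_t\le1$.

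The learner receives $n$ independent episodes from the observational distribution $P$. We put $N=nT$. A policy $\pi(x\mid h)$ has the eligibility trace and *guaranteed return*

$$e_t=\prod_{k<t}\pi(X_k\mid H_k),\qquad J(\pi)=\mathbb E\Big[\sum_t e_{t+1}Y_t\Big].\tag{1}$$

Let $b_t=\sum_{k<t}Y_k$. On histories, the causal Bellman optimality equation reads

$$Q^*_t(x)=\mathbb E\big[\mathbb 1_{X_t=x}V^*_{t+1}+\mathbb 1_{X_t\ne x}\,b_t\mid H_t\big],\qquad V^*_t=\max_xQ^*_t(x),\qquad V^*_{T+1}=R.\tag{2}$$

The next statement is the sequential form of the natural bounds [14, 17], included for completeness.

**Proposition 1.** *Among confounded decision processes inducing $P$, the smallest expected return of $\pi$ is $J(\pi)$. Moreover, $J^*:=\max_\pi J(\pi)=\mathbb EV_1^*$, and*

$$J^*-J(\pi)=\mathbb EL,\qquad L=\sum_tL_t,\qquad L_t=e_t\sum_x\pi(x\mid H_t)\big(V_t^*-Q_t^*(x)\big).\tag{3}$$

Thus $J^*$ is the most that the observational distribution can guarantee, and our goal is to attain it.

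For MDPs with independent confounders, [12, 26] credit an unmatched action with the additional value $\gamma\min_sV(s)$, where $\gamma$ is the discount factor. This term vanishes if some state has lower bound zero, as a terminal state does. Otherwise, its benefit cannot in general be secured without a coverage assumption.

**Proposition 2.** *Fix $\gamma\in(0,1)$, a number of observed transitions, and any learner. There is a two-state, two-action MDP with independent confounders in which the learner's expected discounted return is at least $\gamma/9$ below the optimal lower bound of [12, 26].*

We approximate the reward-to-go $f^*(H_t)=Q_t^*-b_t\in\mathbb R^{\mathcal X}$. By Eq. (2), its coordinates are nonnegative and sum to at most one. Call a function $f$ *admissible* if $\|f(H_t)\|\le1$ almost surely for all $t$. For a class $\mathcal F$ containing an admissible function, define

$$\Xi_f=\sum_t\|f(H_t)-f^*(H_t)\|^2,\qquad \varepsilon_{\mathcal F}^2=\inf_{f\in\mathcal F\text{ admissible}}\mathbb E\,\Xi_f .$$

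This is the regression error summed over an observed episode. It is zero when $f^*\in\mathcal F$.

Since $J(\pi)$ is the mean of a bounded variable, exhaustive search over greedy policies is statistically efficient when $\mathcal F$ is finite and contains $f^*$. For $d$ linear features, the corresponding search takes time exponential in $d$. The difficulty is to obtain its accuracy by regression, and the usual update fails to do so.

**Example 1 (Long Corridor).** Let $T$ be odd. The demonstrator always takes action $1$, and the only reward is $Y_T\sim\mathrm{Bernoulli}(1/2)$. Consider the class

$$f_\theta(t,0)=0,\qquad f_\theta(t,1)=\tfrac12+\theta\phi_t,\qquad \phi_t=1+\min\{t-1,T-t\}/\sqrt T .$$

It contains $f^*$ at $\theta=0$. With $\bar Y$ the average final reward, the fixed point of the squared-loss update in [12] satisfies

$$\theta\Big(\phi_T^2+\sum_{t<T}\phi_t(\phi_t-\phi_{t+1})\Big)=\theta\Big(1+\frac{T-1}{2T}\Big)=\bar Y-\tfrac12 .$$

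If $\bar Y<\frac12-\frac{3}{2\sqrt T}$, the greedy policy takes action $0$ at the midpoint. Its guaranteed return is then $0$, whereas $J^*=1/2$. For odd $n=o(T)$, this has probability $1/2-o(1)$.

### 2.1 A Horizon-Free Inequality

A *predictor* is a map $z$ from histories to the unit ball of $\mathbb R^{\mathcal X}$. It gives estimates $Q_t=b_t+z(H_t)$, $V_t=\max_xQ_t(x)$ and $V_{T+1}=R$, all in $[-1,2]$.

**Definition 2 (Emphasized Causal Error).** For $\kappa\in(0,1]$, the policy of a predictor is

$$\pi(x\mid H_t)\ \propto\ \big(\kappa-V_t+Q_t(x)\big)_+ .\tag{4}$$

Let $e_t$ be the trace of this policy and $w(q)=\frac1{2+q}+\frac1{3-q}$. Define

$$\delta_t(x)=\mathbb 1_{X_t=x}V_{t+1}+\mathbb 1_{X_t\ne x}\,b_t-Q_t(x),\qquad \ell_t(x)=-(2-e_t)\,w(Q_t(x))\,\delta_t(x).\tag{5}$$

On $[-1,2]$ we have $4/5\le w\le5/4$. Also $\|\delta_t\|^2\le10$, so $\|\ell_t\|\le8$.

The vector $\delta_t$ is the causal temporal difference of [12, 26]. Def. 2 makes three changes, each of which removes a source of horizon dependence.

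- The factor $w$ turns squared loss into a rescaled cross-entropy. Its curvature offsets the noise at the steps where the noise occurs.
- Eq. (4) randomizes between nearly tied actions. At most one of them matches the demonstrator, so every close decision shrinks the trace by a constant factor.
- The emphasis $2-e_t$ rises exactly when the trace shrinks. This controls the value error at those decisions.

**Theorem 1 (Causal Regression Inequality).** *Fix a predictor $z$ and an admissible $f$, and let $r_t=\langle\ell_t,z(H_t)-f(H_t)\rangle$. There is a function $M$ of the episode with $\mathbb E\exp(\eta M)\le1$ such that the policy in Eq. (4) satisfies, almost surely,*

$$L\ \le\ 6\kappa+\frac{432}{\kappa}\Big(\sum_t(r_t-\eta r_t^2)+451\,\Xi_f+M\Big).$$

Each $r_t$ is observable and affine in the comparator $f$. Regression methods can therefore control the sum against all $f\in\mathcal F$ at once.

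## 3 Confounding Robust Learning by Regression

We now give two model-free algorithms. Neither estimates transition probabilities or propensity scores.

### 3.1 Causal Fitted Iteration

The first is a damped fitted Q-iteration. Let $\mathcal F_n$ consist of the $f\in\mathcal F$ with $\|f(h)\|\le1$ at all $N$ observed histories $h_{i,t}$. Let $\mathrm{clip}(y)=y/\max\{1,\|y\|\}$.

> **Algorithm 1: Causal Fitted Iteration**
>
> 1. Choose any $f_1\in\mathcal F_n$.
> 2. For $j=1,\dots,N^2$, compute the errors $\ell_{i,t}$ of Eq. (5) for $z=\mathrm{clip}\circ f_j$, and set
> $$f_{j+1}\in\arg\min_{f\in\mathcal F_n}\sum_{i,t}\Big\|f(h_{i,t})-f_j(h_{i,t})+\frac{\ell_{i,t}}{4N}\Big\|^2 .$$
> 3. Draw $j\le N^2$ uniformly, and return the policy $\hat\pi$ of $\mathrm{clip}\circ f_j$.

**Theorem 2.** *Let $\mathcal F$ be convex, and compact in the norm $\sup_h\|f(h)\|$. Let $\mathcal N$ be its covering number at radius $\kappa/(|\mathcal X|nT^2)$. For every $P$, Alg. 1 satisfies*

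$$\mathbb E[J^*-J(\hat\pi)]\le C\Big(\kappa+\frac{\rho^2}{\kappa}\Big),\qquad \rho^2=\varepsilon_{\mathcal F}^2+\frac{1+\log\mathcal N}{n}.$$

For $\kappa$ of order $\rho$, the loss is $O(\rho)$. In particular, $\varepsilon_{\mathcal F}$ is amplified only by a universal constant. If the functions in $\mathcal F$ depend only on the current state and time, so does $\hat\pi$.

### 3.2 Causal Online Temporal Difference

The second algorithm reads each transition once. It calls a deterministic *online regressor*, which in round $k$ sees $h_k$, predicts $z_k$ in the unit ball, and receives a vector $\ell_k$ with $\|\ell_k\|\le8$.

**Definition 3.** An online regressor has *regret $(\mathrm{Reg},\mu)$* on $\mathcal F$ if two conditions hold. First, $z_{k+1}$ is continuous in $\ell_k$. Second, for every sequence of $N$ rounds and every $f\in\mathcal F$ with all $\|f(h_k)\|\le1$,

$$\sum_k(r_k-\eta r_k^2)\le\frac{\mathrm{Reg}}\eta+\mu\sum_k\|\ell_k\|^2,\qquad r_k=\langle\ell_k,z_k-f(h_k)\rangle.\tag{6}$$

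Thm. 1 requires the target $V_{t+1}$ to be the estimate actually used at the next step. That estimate depends on the current update, so we solve a scalar fixed-point equation.

> **Algorithm 2: Causal Online Temporal Difference**
>
> For each episode and each $t=1,\dots,T$:
>
> 1. Form $Q_t$ and $\pi(\cdot\mid H_t)$ from the regressor's prediction at $H_t$.
> 2. Read $H_{t+1}$. Let $\ell_t(v)$ be Eq. (5) with $v$ in place of $V_{t+1}$.
> 3. If $t=T$, put $v=R$. Otherwise, let $V_{t+1}(v)$ be the estimate that would follow the feedback $\ell_t(v)$. Find $v\in[-1,2]$ with $|v-V_{t+1}(v)|\le1/N$ by bisection.
> 4. Send $\ell_t(v)$ to the regressor, and set $e_{t+1}=e_t\pi(X_t\mid H_t)$.
>
> Save the regressor's state before one uniformly chosen episode. The output policy $\hat\pi$ starts from that state and runs steps 1–4 along its own history.

Step 3 terminates because $v\mapsto V_{t+1}(v)$ maps $[-1,2]$ continuously into itself.

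**Theorem 3.** *If the regressor has regret $(\mathrm{Reg},\mu)$ with $0\le\mu\le\eta$, then for every $P$, Alg. 2 satisfies*

$$\mathbb E[J^*-J(\hat\pi)]\le C\Big(\kappa+\frac{\rho^2}{\kappa}\Big),\qquad \rho^2=\varepsilon_{\mathcal F}^2+\frac{1+\mathrm{Reg}}n+\mu .$$

*Every finite class of predictors has a regressor with regret $(\log|\mathcal F|,0)$.*

In both theorems, $\kappa$ can be selected by evaluating Eq. (1) on held-out episodes. The same evaluation gives a lower confidence bound on the true return of $\hat\pi$, whether or not $\mathcal F$ is well specified.

## 4 Optimality

Consider the linear class $\mathcal F=\{h\mapsto\Phi(h)\theta:\|\theta\|\le W\}$. Here $W\ge1$, and the known matrices $\Phi(h)\in\mathbb R^{\mathcal X\times d}$ have operator norm at most one.

**Corollary 1.** *With a suitable regressor and $\kappa$, Alg. 2 runs in polynomial time, stores $O(d^2)$ numbers besides the current transition's features, and satisfies*

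$$\mathbb E[J^*-J(\hat\pi)]\le C\varepsilon_{\mathcal F}+C\sqrt{\frac{\min\{d\log(2+nTW^2),\ W\sqrt n\}}{n}} .$$

*Alg. 1 also runs in polynomial time, with loss at most $C\varepsilon_{\mathcal F}+C\sqrt{d\log(2nT|\mathcal X|W)/n}$.*

**Theorem 4.** *For all $n,T,W\ge1$ and $d\ge2$, there are features with two actions such that every learner suffers, for some $P$ with $f^*\in\mathcal F$,*

$$\mathbb E[J^*-J(\hat\pi)]\ge\frac1{16}\sqrt{\frac{\min\{d,\ W\sqrt n,\ n\}}{n}} .$$

The lower bound uses only one decision. Hence, up to a logarithm, a confounded problem of any length needs no more episodes than the hardest one-step problem of the same dimension.

## 5 Conclusion

The policy with the best return guaranteed by confounded data can be learned by regression, without coverage, Bellman completeness or a Markov assumption. For linear classes, this attains the minimax rate up to a logarithm in polynomial time.

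The guarantee is relative to $J^*$, which never exceeds the demonstrator's return and can be much smaller. This is inherent in allowing unrestricted confounding. Our computational guarantee also does not cover the training of nonconvex neural networks.

## A Proofs

### A.1 Propositions 1 and 2

*Proof of Prop. 1.* Run $\pi$ and the demonstrator on the same $U$. Given $U$, the policy reproduces the first $t$ observed actions with probability $e_{t+1}$, and it then receives the same $Y_t$. Rewards are nonnegative, so its expected return is at least $J(\pi)$.

For equality, let $U$ be an entire episode drawn from $P$. The environment replays it while the actions match, and pays zero from the first mismatch onward.

Next, Eq. (2) gives

$$e_t\sum_x\pi(x\mid H_t)(Q_t^*(x)-b_t)=\mathbb E\big[e_{t+1}(Y_t+V_{t+1}^*-b_{t+1})\mid H_t\big].$$

Telescoping yields

$$\mathbb E\Big[\sum_{k\ge t}L_k\,\Big|\,H_t\Big]=e_t(V_t^*-b_t)-\mathbb E\Big[\sum_{k\ge t}e_{k+1}Y_k\,\Big|\,H_t\Big]\le1.\tag{7}$$

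At $t=1$ this gives $\mathbb EL=\mathbb EV_1^*-J(\pi)$. Finally, $L\ge0$, with equality for a policy greedy in $Q^*$. ∎

*Proof of Prop. 2.* Suppose $N$ transitions are observed. Let the actions be $\pm1$, fix $j\in\{\pm1\}$, and put $p=1/(9N)$. Episodes start at $s_0$.

- At $s_0$, the demonstrator follows a fresh hidden fair coin. The action matching the coin pays $1$ and moves to $s_1$ with probability $p$, otherwise staying at $s_0$. The other action pays $0$ and moves to $s_1$.
- The state $s_1$ is absorbing. There the demonstrator plays $j$, which pays $1/2$. Action $-j$ pays $0$.

The equation of [12, 26] is

$$V(s)=\max_x\mathbb E\big[\mathbb 1_{X=x}(Y+\gamma V(S'))+\mathbb 1_{X\ne x}\,\gamma\min_{s'}V(s')\mid s\big],$$

and its solution is $V\equiv\frac1{2(1-\gamma)}$. No policy has expected reward above $1/2$ at any step.

With probability at least $8/9$, the data never reach $s_1$ and carry no information about $j$. The deployed policy is at $s_1$ at time $2$ with probability at least $1/2$. Averaged over $j$, it then errs with probability $1/2$ and loses $\gamma/2$. The product of these four factors is $\gamma/9$. ∎

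### A.2 Theorem 1

For $q\in[-1,2]$ and $u\in[0,1]$, define

$$\Psi(q,u)=\int_u^qw(y)(y-u)\,dy=K(2+u,2+q)+K(3-u,3-q),$$

where $K(a,p)=a\log(a/p)-a+p$. The integral form gives

$$\Psi\ge\tfrac25(q-u)^2,\qquad \partial_q\Psi=w(q)(q-u),\qquad|\partial_u\Psi|\le\tfrac54|q-u|,\qquad\partial_q\partial_u\Psi=-w(q).$$

The first lemma strengthens the joint convexity of relative entropy. The term $\beta^2$ in it has no counterpart for squared loss.

**Lemma 1.** *Let $q,q'\in[-1,2]$ and $u,u'\in[0,1]$. Put $\alpha=(q'-u')-(q-u)$ and $\beta=w(q)(q-u)(q'-q)$. Then*

$$-\beta\ge\Psi(q,u)-\Psi(q',u')+\partial_u\Psi(q,u)(u'-u)+\frac{\alpha^2+\beta^2}{72}.$$

*Proof.* Since $\beta=\partial_q\Psi(q,u)(q'-q)$, the claim is a lower bound on the first-order Taylor remainder of $\Psi$. Direct expansion gives

$$K(a',p')-K(a,p)-\langle\nabla K(a,p),(a'-a,p'-p)\rangle=K(a',p'a/p).$$

Also $K(a,p)\ge(a-p)^2/(2\max\{a,p\})$, because $\partial_a^2K=1/a$.

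In both summands of $\Psi$, we have $a,a'\in[2,3]$ and $p,p'\in[1,4]$, so $p'a/p\le12$. The two values of $a'-p'a/p$ are

$$A_+=-\alpha+\frac{(q-u)(q'-q)}{2+q},\qquad A_-=\alpha+\frac{(q-u)(q'-q)}{3-q}.$$

The remainder is therefore at least $(A_+^2+A_-^2)/24$. Now $\beta=A_++A_-$ and $5\alpha=(3-q)A_--(2+q)A_+$. Hence $\alpha^2+\beta^2\le3(A_+^2+A_-^2)$. ∎

Write $\Psi_t=\Psi(V_t,V_t^*)$, so that $\Psi_{T+1}=0$, and put

$$G_t=\sum_x\Psi(Q_t(x),Q_t^*(x))-\Psi_t .$$

At a given step, let $\hat x$ maximize $Q_t$ and let $x^*$ maximize $Q_t^*$.

**Lemma 2.** $G_t\ge\frac45\big(V_t-Q_t(x^*)\big)\big(V_t^*-Q_t^*(\hat x)\big)\ge0$.

*Proof.* If $\hat x=x^*$, the product is zero and $G_t\ge0$ because $\Psi\ge0$. Otherwise put $q=Q_t(x^*)$ and $u=Q_t^*(\hat x)$. Again using $\Psi\ge0$,

$$G_t\ge\Psi(V_t,u)+\Psi(q,V_t^*)-\Psi(V_t,V_t^*)-\Psi(q,u)=(V_t^*-u)\int_q^{V_t}w(y)\,dy.\qquad∎$$

Let $\Delta_t=Q_t-Q_t^*$, and let $\delta_t^*$ be the temporal difference in Eq. (5) for the predictor $f^*$. Then

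$$\mathbb E[\delta_t^*\mid H_t]=0,\qquad\|\delta_t^*\|_1\le2,\qquad\|\delta_t^*\|\le\sqrt2 .$$

Define

$$\alpha_t(x)=\delta_t(x)-\delta_t^*(x)=\mathbb 1_{X_t=x}(V_{t+1}-V_{t+1}^*)-\Delta_t(x),\qquad \beta_t(x)=w(Q_t(x))\Delta_t(x)\delta_t(x).$$

Put $c_t=e_t-e_{t+1}$, so that $c_t\ge0$ and $\sum_tc_t\le1$. Both sides of Thm. 1 will be compared with

$$D=\sum_t\Big(G_t+c_t\Psi_{t+1}+\frac{\|\alpha_t\|^2+\|\beta_t\|^2}{72}\Big).$$

**Lemma 3.** $L\le6\kappa+216D/\kappa$.

*Proof.* Fix $t$ and put $p=1-\pi(\hat x\mid H_t)$. Action $\hat x$ has the largest probability, so $e_tp\le c_t$ whichever action was observed. Every action in the support of Eq. (4) satisfies

$$V_t^*-Q_t^*(x)=Q_t(x^*)-Q_t(x)+\Delta_t(x)-\Delta_t(x^*)\le\kappa+\sqrt2\|\Delta_t\|.$$

If $x^*\ne\hat x$ and $V_t-Q_t(x^*)\le\kappa/2$, then $p\ge1/3$. Otherwise $V_t^*-Q_t^*(\hat x)\le5G_t/(2\kappa)$, by Lemma 2. In either case,

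$$L_t\le\frac{5G_t}{2\kappa}+3c_t\big(\kappa+\sqrt2\|\Delta_t\|\big).$$

Now $\sqrt2\|\Delta_t\|\le\kappa+\|\Delta_t\|^2/(2\kappa)$, and

$$\|\Delta_t\|^2\le2\|\alpha_t\|^2+2(V_{t+1}-V_{t+1}^*)^2\le2\|\alpha_t\|^2+5\Psi_{t+1}.$$

Therefore

$$L_t\le6\kappa c_t+\frac1\kappa\Big(\tfrac52G_t+3\|\alpha_t\|^2+\tfrac{15}2c_t\Psi_{t+1}\Big).$$

Summing over $t$ proves the claim. ∎

**Lemma 4.** *There is $M$ with $\mathbb E\exp(\eta M)\le1$ such that*

$$\tfrac12D\le\sum_t(r_t-\eta r_t^2)+451\,\Xi_f+M .$$

*Proof.* Put $\xi_t=f^*(H_t)-f(H_t)$, so that $r_t=\langle\ell_t,\Delta_t+\xi_t\rangle$. Define

$$\nu_t=(2-e_t)\sum_x\Big(\partial_u\Psi(Q_t(x),Q_t^*(x))-w(Q_t(x))\xi_t(x)\Big)\delta_t^*(x).$$

The coefficients of $\delta_t^*$ are functions of $H_t$, so $\mathbb E[\nu_t\mid H_t]=0$.

*Step 1: telescoping.* For each $x$, apply Lemma 1 with $(q,u)=(Q_t(x),Q_t^*(x))$. Take $(q',u')=(V_{t+1},V_{t+1}^*)$ for $x=X_t$, and $(q',u')=(b_t,b_t)$ otherwise. The terms $\Psi(q',u')$ then sum to exactly $\Psi_{t+1}$.

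Multiply by $2-e_t\in[1,2]$, sum over $x$, and add $\langle\ell_t,\xi_t\rangle$. Using $\delta_t=\delta_t^*+\alpha_t$ in the added term, we obtain

$$r_t\ge(2-e_t)(\Psi_t-\Psi_{t+1})+G_t+\frac{\|\alpha_t\|^2+\|\beta_t\|^2}{72}+\nu_t-\tfrac52\|\alpha_t\|\|\xi_t\|.$$

Summation by parts gives

$$\sum_t(2-e_t)(\Psi_t-\Psi_{t+1})=\Psi_1+\sum_tc_t\Psi_{t+1}.$$

Moreover, $\frac52\|\alpha_t\|\|\xi_t\|\le\|\alpha_t\|^2/288+450\|\xi_t\|^2$. Consequently,

$$\sum_tr_t\ge\tfrac34D+\sum_t\nu_t-450\,\Xi_f.\tag{8}$$

*Step 2: squared terms.* For $x\ne X_t$, we have

$$\Delta_t(x)=-\alpha_t(x),\qquad\delta_t(x)=-z(H_t)(x),\qquad\delta_t^*(x)=-f^*(H_t)(x).$$

By Cauchy–Schwarz,

$$\sum_{x\ne X_t}|\beta_t(x)|\le\tfrac54\|\alpha_t\|,\qquad \sum_{x\ne X_t}|\Delta_t(x)\delta_t^*(x)|\le\|\alpha_t\|.$$

For $x=X_t$, the relations $\delta_t^*=\delta_t-\alpha_t$ and $|\Delta_t(x)|\le2$ give

$$|\Delta_t(x)\delta_t^*(x)|\le\tfrac54\|\beta_t\|+2\|\alpha_t\|.$$

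It follows that

$$|r_t|\le2\|\beta_t\|+\tfrac52\|\alpha_t\|+8\|\xi_t\|,\qquad|\nu_t|\le\tfrac52\Big(\tfrac54\|\beta_t\|+3\|\alpha_t\|+\sqrt2\|\xi_t\|\Big).$$

Each square is thus at most $80(\|\alpha_t\|^2+\|\beta_t\|^2+\|\xi_t\|^2)$. Hence

$$\eta\sum_t(r_t^2+\nu_t^2)\le160\eta\,(72D+\Xi_f)\le\tfrac14D+\Xi_f.\tag{9}$$

*Step 3: the martingale.* Set $M=-\sum_t(\nu_t+\eta\nu_t^2)$. Subtracting Eq. (9) from Eq. (8) gives the stated inequality.

Since $|\Delta_t(x)|,|\xi_t(x)|\le2$ and $\|\delta_t^*\|_1\le2$, we have $|\nu_t|\le20$. For $|y|\le1/2$, $\exp(-y-y^2)\le1-y$. Therefore $\mathbb E[\exp(-\eta\nu_t-\eta^2\nu_t^2)\mid H_t]\le1$, and iterating over $t$ gives $\mathbb E\exp(\eta M)\le1$. ∎

Thm. 1 follows from Lemmas 3 and 4.

### A.3 Theorem 2

Fix an admissible $f\in\mathcal F$. It belongs to $\mathcal F_n$ almost surely. For a predictor $z$, let $\pi_z$ be its policy, and let $\Gamma(z)=\sum_{i,t}r_{i,t}$ be the sum of the terms $r_t$ over the sample.

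*Optimization.* Identify functions with their values on the sample. Each iteration of Alg. 1 is then a Euclidean projection onto a compact convex set containing $f$. As in [28], with $s=1/(4N)$,

$$\|f_{j+1}-f\|^2\le\|f_j-f\|^2-2s\,\Gamma(\mathrm{clip}\circ f_j)+64Ns^2 .$$

Since $\|f_1-f\|^2\le4N$, summing gives

$$\frac1{N^2}\sum_{j=1}^{N^2}\Gamma(\mathrm{clip}\circ f_j)\le16.\tag{10}$$

*Discretization.* Let $\tau=\kappa/(|\mathcal X|nT^2)$. Clip the elements of a fixed minimal $\tau$-net of $\mathcal F$, and call the resulting set $\mathcal Z$. Clipping is nonexpansive, so each $z=\mathrm{clip}\circ f_j$ is uniformly within $\tau$ of some $z'\in\mathcal Z$.

The unnormalized weights in Eq. (4) differ by at most $2\tau$ each, and sum to at least $\kappa$. Hence, at every history,

$$\|\pi_z-\pi_{z'}\|_1\le4|\mathcal X|\tau/\kappa=4/(nT^2).$$

The traces therefore differ by at most $4/N$. All factors in $r_t$ are bounded in norm and $|w'|\le1$, so each $r_t$ changes by at most $C(1/N+\tau)\le C/N$. Thus

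$$|\Gamma(z)-\Gamma(z')|\le C,\qquad|J(\pi_z)-J(\pi_{z'})|\le4/N.\tag{11}$$

*Concentration.* Bars denote averages over the $n$ episodes. Independence, Jensen's inequality and $\mathbb E\exp(\eta M)\le1$ give

$$\mathbb E\max_{z'\in\mathcal Z}\bar M(z')\le\frac{\log\mathcal N}{\eta n}.$$

Since $L_t$ is a function of $H_t$, Eq. (7) gives

$$\mathbb EL^2\le2\,\mathbb E\sum_tL_t\sum_{k\ge t}L_k\le2\,\mathbb EL\le2 .$$

As $L\ge0$, it follows that $\mathbb E\exp(\lambda(\mathbb EL-L))\le\exp(\lambda^2)$ for $\lambda\ge0$. By Eq. (3) and the same maximal argument,

$$\mathbb E\max_{z'\in\mathcal Z}\big(J^*-J(\pi_{z'})-\bar L(z')\big)\le2\sqrt{\log\mathcal N/n}.$$

*Conclusion.* Apply Thm. 1 to every $z'\in\mathcal Z$ and every episode, dropping the terms $-\eta r_t^2$. Evaluate at the neighbor of each iterate, average over $j$, and use Eqs. (10) and (11). This gives

$$\mathbb E[J^*-J(\hat\pi)]\le6\kappa+\frac{432}\kappa\Big(\frac Cn+451\,\mathbb E\Xi_f+\frac{\log\mathcal N}{\eta n}\Big)+2\sqrt{\frac{\log\mathcal N}n}+\frac4N .$$

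Take the infimum over $f$, and use $2\rho\le\kappa+\rho^2/\kappa$. ∎

### A.4 Theorem 3

We first bound the total noise in an episode. Put $v_t=V_t^*-b_t=\max_xf^*(H_t)(x)$. Then $0\le Y_t+v_{t+1}\le1$, so

$$\mathbb E\|\delta_t^*\|^2=\mathbb E\big[(Y_t+v_{t+1})^2-\|f^*(H_t)\|^2\big]\le\mathbb E\big[2Y_t+v_{t+1}^2-v_t^2\big].$$

The sum over $t$ is at most $2$. Since $\|\ell_t\|^2\le\frac{25}2(\|\delta_t^*\|^2+\|\alpha_t\|^2)$, every predictor satisfies

$$\mathbb E\sum_t\|\ell_t\|^2\le25+900\,\mathbb ED.\tag{12}$$

Now condition on the episodes before episode $i$. The prediction of Alg. 2 at time $t$ depends only on $H_t$, because the preceding bisection uses nothing later. It therefore defines a predictor, whose policy $\pi_i$ is the one deployed if episode $i$ is selected. Let $D_i$ be its value of $D$ on episode $i$. Lemmas 3 and 4 apply conditionally, and $\mathbb EM\le0$ by Jensen's inequality.

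Each vector sent to the regressor is within $5/(2N)$ of the exact $\ell_t$ of this predictor. Hence Eq. (6) holds for the exact vectors, up to an additive $C$. Summing Lemma 4 over episodes and using Eq. (12) gives, for admissible $f\in\mathcal F$,

$$\tfrac12\sum_i\mathbb ED_i\le\frac{\mathrm{Reg}}\eta+C+25n\mu+900\mu\sum_i\mathbb ED_i+451\,n\,\mathbb E\Xi_f .$$

Since $900\mu<1/4$, rearranging and taking the infimum over $f$ gives $\frac1n\sum_i\mathbb ED_i\le C\rho^2$. Lemma 3 and Eq. (3) then prove the bound.

For a finite class, use the multiplicative update of [5]. Start with uniform weights $p_1$, predict $z_k=\sum_fp_k(f)f(h_k)$, and set

$$p_{k+1}(f)=p_k(f)\big(1+\eta r_k(f)\big).$$

The weights remain a distribution, because $\sum_fp_k(f)r_k(f)=0$ and $|r_k|\le16$. From $p_{N+1}(f)\le1$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$\sum_k(\eta r_k-\eta^2r_k^2)\le\log|\mathcal F|.$$

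The next prediction is affine in $\ell_k$, and hence continuous. ∎

### A.5 Corollary 1

We use the online Newton step [10] or online gradient descent [28], with constraints that change each round as in [13]. Put

$$g_k=\Phi(h_k)^\top\ell_k,\qquad\Theta_k=\{\theta:\|\theta\|\le W,\ \|\Phi(h_k)\theta\|\le1\}.$$

Start at $\theta_1=0$ and predict $z_k=\Phi(h_k)\theta_k$. On seeing $h_{k+1}$, set

$$\theta_{k+1}=\arg\min_{\theta\in\Theta_{k+1}}\ \langle g_k,\theta\rangle+\tfrac12\|\theta-\theta_k\|_{\Lambda_k}^2,\tag{13}$$

where $\|y\|_\Lambda^2=y^\top\Lambda y$. This is the projection of $\theta_k-\Lambda_k^{-1}g_k$ in that norm. For any comparator $\theta$ in all the sets $\Theta_k$,

$$2r_k\le\|\theta_k-\theta\|_{\Lambda_k}^2-\|\theta_{k+1}-\theta\|_{\Lambda_k}^2+g_k^\top\Lambda_k^{-1}g_k.\tag{14}$$

*Newton step.* Take $\Lambda_0=I/(\eta W^2)$ and $\Lambda_k=\Lambda_{k-1}+2\eta g_kg_k^\top$. Then

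$$\|\theta_k-\theta\|_{\Lambda_k}^2=\|\theta_k-\theta\|_{\Lambda_{k-1}}^2+2\eta r_k^2,\qquad2\eta\,g_k^\top\Lambda_k^{-1}g_k\le\log\frac{\det\Lambda_k}{\det\Lambda_{k-1}}.$$

Summing Eq. (14) and using $\|g_k\|\le8$ gives Eq. (6) with $\mu=0$ and $\mathrm{Reg}=\frac12+\frac d4\log(1+NW^2)$.

*Gradient step.* Assume $W\le\sqrt n$, since otherwise the corresponding bound is trivial. Take $\mu=\eta W/\sqrt n$ and $\Lambda_k=I/(2\mu)$. Summing Eq. (14) gives

$$\sum_kr_k\le\frac{W^2}{4\mu}+\mu\sum_k\|\ell_k\|^2 ,$$

so $\mathrm{Reg}=W\sqrt n/4$.

*Continuity and cost.* In both cases, the objective in Eq. (13) is strongly convex with modulus at least $W^{-2}$. On the feasible set, its gradient is $CW$-Lipschitz in $\ell_k$. The minimizer is therefore $CW^3$-Lipschitz in $\ell_k$. This verifies continuity, and shows that each bisection needs $O(\log(2NW))$ convex quadratically constrained programs in $d$ variables. Thm. 3, with the better regressor and $\kappa=\min\{1,\rho\}$, gives the first bound.

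For Alg. 1, the covering number at radius $\tau$ is at most $(1+2W/\tau)^d$. Apply Thm. 2 with

$$\kappa=\min\Big\{1,\ \varepsilon_{\mathcal F}+\sqrt{d\log(2nT|\mathcal X|W)/n}\Big\}.$$

This algorithm solves $N^2$ programs of the same type.

All feasible sets lie between the balls of radii $1$ and $W$. Feasible points within any inverse-polynomial error of the minimizers can thus be found in polynomial time, with error measured on the fitted values for Alg. 1. A sufficiently small such error changes Eq. (10) and the sum of Eq. (14) by $O(1)$. ∎

### A.6 Theorem 4

Let $m=\lfloor\min\{d-1,W\sqrt n,n\}\rfloor$, so that $m\ge\frac12\min\{d,W\sqrt n,n\}$. Put $\zeta=\sqrt{m/(32n)}<1/4$.

For $\sigma\in\{\pm1\}^m$, define $P_\sigma$ as follows. The state $S_1$ is uniform on $\{1,\dots,m\}$, and

$$P_\sigma(X_1=x\mid S_1=i)=\tfrac12+x\sigma_i\zeta,\qquad x\in\{\pm1\}.$$

The first reward is $1$. All later steps are deterministic, with zero rewards and zero features. Thus $f^*(i)(x)=\frac12+x\sigma_i\zeta$.

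Let row $x$ of $\Phi(i)$ be $(1,x\mathbf u_i)/\sqrt2$, where $\mathbf u_i$ is the $i$th unit vector of $\mathbb R^{d-1}$. The two rows are orthonormal. The parameter $\theta=\sqrt2(\frac12,\zeta\sigma)$, padded with zeros, represents $f^*$. It satisfies

$$\|\theta\|^2=\tfrac12+\frac{m^2}{16n}\le W^2 .$$

By Eq. (3),

$$J^*-J(\pi)=\frac{2\zeta}m\sum_i\pi(-\sigma_i\mid i).$$

If two sign vectors differ in one coordinate, the relative entropy between their $n$-episode laws is

$$\frac nm\,2\zeta\log\frac{1+2\zeta}{1-2\zeta}\le\frac{16n\zeta^2}m=\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, every learner therefore has $\mathbb E\,\hat\pi(-\sigma_i\mid i)\ge1/4$ for each $i$. Hence some $\sigma$ gives expected loss at least

$$\frac\zeta2=\sqrt{\frac m{128n}}\ge\frac1{16}\sqrt{\frac{\min\{d,W\sqrt n,n\}}n}.\qquad∎$$
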